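\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\hth}{\widehat\theta}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{\large A Short Proof of Asymptotic Normality for the\\ Heterogeneous and Functional Cox Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heterogeneous and functional Cox model allows for latent subgroups and a function-valued covariate. For interval-censored data, Lou, Du, Wu and Sun proposed a sieve maximum likelihood estimator and showed that its regression part is asymptotically normal. We give a short proof of this result for the same estimator and the same range of sieve sizes, under regularity conditions that we state in full. The proof applies one union bound twice, first to the likelihood and then to a pointwise lower bound for the score. It needs no preliminary consistency argument, no chaining and no Donsker class, and the estimator may lie on the boundary of the sieve. It also yields the efficient influence function and a bound on the remainder.
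\end{abstract}

\noindent{\small\textbf{Keywords:} Bernstein polynomials; Functional covariates; Interval censoring; Latent subgroups; Sieve estimation.}

\section{Introduction}

The Cox model describes a whole population by one baseline hazard and one set of coefficients, which can be too rigid. Lou et al.\ (2026) studied a version in which the subjects fall into latent subgroups, one covariate is a function, and each failure time is located only between two examinations. They maximize the likelihood over a sieve of B-splines and monotone Bernstein polynomials. Their main result, Theorem~2 of their paper, is the $\sqrt n$-normality of the estimated regression coefficients. Our purpose is to prove it by elementary means.

Published proofs of such results follow two main routes. The first expands the score equations (Huang, 1996; Zhang et al., 2010; Ding and Nan, 2011). The second perturbs the estimator along a Riesz representer and compares likelihoods (Shen, 1997; Chen et al., 2006); for Bernstein sieves under interval censoring, see Zhou et al.\ (2017). Both usually have three stages: consistency from a uniform law of large numbers, a rate from entropy integrals and peeling (Shen and Wong, 1994), and stochastic equicontinuity of the score. Lee et al.\ (2025) avoid empirical process conditions by a contiguity argument. That argument needs a sieve approximation error of order $n^{-1/2}$, whereas only $o(n^{-1/4})$ is guaranteed here. The present sieve brings two further complications. Its order constraints may be active at the maximizer, and the likelihood contributions are not bounded away from zero on it.

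Our starting point is that, in the range covered by the theorem, the sieve dimension multiplied by $(\log n)/n$ is negligible relative to $n^{-1/2}$. A union bound over a single grid is therefore accurate enough to replace all three stages. The two complications are handled together by moving the estimator toward a point near the truth, with the baselines moving faster than the other parameters. This path stays in the sieve, and the score along it is bounded below however small the likelihood contribution is.

Several ingredients are borrowed. Moving toward a perturbed true value is an idea of Shen (1997), and Nickl (2007) used the resulting first-order inequality for maximizers on a boundary; see also S\"ohl (2015). Our union bound is of a kind familiar from Barron and Cover (1991) and Lee et al.\ (1996). Passing to the Kullback--Leibler divergence at the cost of a logarithm follows Wong and Shen (1995). What we add is the two-speed path with its global score inequality (Lemma~\ref{lem:score}), and the reduction of the whole proof to that inequality and the union bound.

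One limitation should be stated at the outset. Lou et al.\ (2026) place their Conditions C1--C7 and their proof sketch in a Web Appendix that was not available to us. The model, the estimator and the restrictions on the sieve sizes below are theirs, and our conclusion contains theirs. Conditions A1--A5, however, are our own formulation of the usual hypotheses. We cannot certify that C1--C7 imply them, and our comparison of proofs is with the published arguments above.

Section~2 recalls the model and the estimator, and Section~3 states the results. Section~4 verifies the two less explicit conditions for a class of designs, and Section~5 contains some remarks. The conditions and all proofs are in the appendices.

\section{Sieve Maximum Likelihood Estimation}

\subsection{Model and Likelihood Function}

Let $T$ be a failure time, $W$ and $Z$ covariate vectors, and $X(\cdot)$ a centered functional covariate on $[0,1]$. A latent label $G\in\{1,\ldots,K\}$, independent of the covariates, equals $k$ with probability $\omega_k$, and $K$ is known. Given $G=k$ and the covariates, $T$ has cumulative hazard $\Lambda_k(t)e^{\eta_k}$, where
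\[
\eta_k=W^\top\beta+Z^\top\alpha_k+\int_0^1X(s)\gamma_k(s)\,ds .
\]
Put $\wp=(\beta^\top,\alpha_1^\top,\ldots,\alpha_K^\top)^\top$ and $\theta=(\wp,\omega,\gamma,\Lambda)$. We observe $n$ independent copies of $O=(L,R,W,Z,X)$, where $L<T\le R$. The contribution of one subject to the likelihood is
\begin{equation}\label{eq:p}
p_\theta(O)=\sum_{k=1}^K\omega_k\left[\exp\{-\Lambda_k(L)e^{\eta_k}\}-\exp\{-\Lambda_k(R)e^{\eta_k}\}\right].
\end{equation}
The first exponential is read as $1$ if $L=0$, and the second as $0$ if $R=\infty$. All other endpoints lie in a fixed interval $[u,\tau]\subset(0,\infty)$.

\subsection{Sieve Estimation}

The parameter space $\Theta$ consists of all $\theta$ such that $\|\wp\|\le M$, $\omega$ is a probability vector, $\|\gamma_k\|_{L_2}\le C_\gamma$, and each $\Lambda_k$ is nonnegative, continuous and nondecreasing on $[u,\tau]$. Let $b_1,\ldots,b_{q_n}$ be B-splines of a fixed order on $[0,1]$ with mesh $O(1/q_n)$, and let $B_0,\ldots,B_m$ be the Bernstein basis of degree $m$ on $[u,\tau]$. The sieve $\Theta_n$ restricts the functions to
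\[
\gamma_k=\sum_{l=1}^{q_n}\phi_{lk}b_l,\qquad \Lambda_k=\sum_{j=0}^m\psi_{kj}B_j,
\]
where
\begin{equation}\label{eq:sieve}
0\le\psi_{k0}\le\cdots\le\psi_{km},\qquad \|\phi_k\|\le A_n,\qquad \sum_j\psi_{kj}\le A_n' .
\end{equation}
The bounds $A_n$ and $A_n'$ grow at most polynomially in $n$, and $A_n$ is such that $\Theta_n\subset\Theta$. Lou et al.\ (2026) use cubic splines and $A_n'=m$.

Write $\Pn$ for the empirical measure and $P$ for the law of $O$. The estimator $\hth$ is any measurable maximizer of $\Pn\log p_\theta$ over $\Theta_n$. We allow zero weights so that a maximizer exists. By continuity, a maximizer over positive weights is also a maximizer in this sense.

\section{Asymptotic Properties}

Let $\theta_0$ be the true value and $p_0=p_{\theta_0}$. As in Lou et al.\ (2026), let
\[
d^2(\theta,\theta_0)=\|\wp-\wp_0\|^2+\|\omega-\omega_0\|^2+\sum_{k=1}^K\left\{\|\gamma_k-\gamma_{0k}\|_{\mathcal H}^2+\|\Lambda_k-\Lambda_{0k}\|_\Lambda^2\right\}.
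\]
Here $\|f\|_{\mathcal H}^2=\mathbb E(\int Xf)^2$ and $\|f\|_\Lambda^2=\mathbb E\{f(L)^2+f(R)^2\}$, with the terms at $L=0$ and $R=\infty$ omitted.

Put $D=1+\max_k\Lambda_{0k}(\tau)$, and let $\bar\theta$ be $\theta$ with each $\Lambda_k$ replaced by $\min(\Lambda_k,D)$. This cap is used only in the analysis. Let $\bar d(\theta)$ be the minimum of $d(\bar\theta,\theta_0)$ over the relabelings of $\theta$. The sieve and the likelihood are invariant under relabeling, and we align the labels of $\hth$ so that this minimum is attained. Throughout, $q_n\asymp n^\rho$ and $m\asymp n^\nu$ with $\rho,\nu\in(0,1)$, and
\[
\delta_n^2=\frac{(q_n+m)\log n}{n}+q_n^{-2r_\gamma}+m^{-r_\Lambda},
\]
where $r_\gamma$ and $r_\Lambda$ are the smoothness orders in Condition A2.

\begin{theorem}\label{thm:rate}
Under Conditions A1--A4 of Appendix A, $\bar d^{\,2}(\hth)=O_p(\delta_n^2\log n)$.
\end{theorem}

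\begin{theorem}\label{thm:main}
Under Conditions A1--A5 of Appendix A,
\begin{equation}\label{eq:lin}
\widehat\wp-\wp_0=\Pn\tilde\ell+O_p(\delta_n^2\log n),
\end{equation}
where $\tilde\ell$ is the bounded mean-zero function defined in Condition A5. In particular, if $\max(\rho,\nu)<1/2$, $\rho r_\gamma>1/4$ and $\nu r_\Lambda>1/2$, then
\[
\sqrt n(\widehat\wp-\wp_0)\overset{d}{\longrightarrow}N(0,\Sigma),
\]
and $\Sigma=P\tilde\ell\tilde\ell^\top$ is positive definite.
\end{theorem}

Both theorems are proved in Appendix B. The function $\tilde\ell$ is the efficient influence function for $\wp$. The three restrictions on $\rho$ and $\nu$ say precisely that the three terms of $\delta_n^2\log n$ are $o(n^{-1/2})$.

\section{A Verification of the Conditions}

Conditions A1--A3 can be read off the design, the sieve and the true parameter. Condition A4 concerns identifiability and curvature, and Condition A5 concerns the information for $\wp$. The next result shows that these two hold in natural cases. It is proved in Appendix C and is not used in Appendix B.

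\begin{proposition}\label{prop}
Assume A1--A3. Suppose that $(W,Z)$, $X$ and the set of examination times are mutually independent, that the support of $(W,Z)$ contains an open ball, and that the $K$ vectors $(\beta_0,\alpha_{0k})$ are distinct and nonzero. Then A4 holds. If, in addition, the examination times lie in a fixed finite set and $X$ lies in a fixed finite-dimensional space, then A5 holds.
\end{proposition}

The last two features are present in the simulation design of Lou et al.\ (2026).

\section{Discussion and Concluding Remarks}

The proof uses little about the sieve: it is a product of convex sets, it has $O(q_n+m)$ coordinates of polynomial size, and it approximates smooth parameters near the truth. Other bases with these properties can be treated in the same way. The price of a single grid is the logarithmic factors in Theorem~\ref{thm:rate}. They cost nothing in the normal limit, because the restrictions on $\rho$ and $\nu$ are strict inequalities. We have taken $K$ as known, as in the normality theorem of Lou et al.\ (2026), and have not considered their separate result on selecting $K$.

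\appendix

\section*{Appendix A. Regularity Conditions}

We write $f\in C^r$ if the derivative of $f$ of order $\lceil r\rceil-1$ is H\"older continuous with exponent $r-\lceil r\rceil+1$. A \emph{direction} $h=(h_\wp,h_\omega,h_\gamma,h_\Lambda)$ has the same format as $\theta$, with $\sum_kh_{\omega k}=0$, $h_{\gamma k}\in L_2[0,1]$ and $h_{\Lambda k}$ continuous. It is \emph{smooth} if $h_{\gamma k}\in C^{r_\gamma}$ and $h_{\Lambda k}\in C^{r_\Lambda}$ for all $k$. The first and second directional derivatives of $\log p_\theta$ are denoted by $\dot\ell_\theta[h]$ and $\ddot\ell_\theta[h,h']$, with subscript $0$ at $\theta_0$. Let $\KL(\theta)=P\log(p_0/p_\theta)$. Finally, fix a point $s_l$ in the support of each $b_l$, and put $t_j=u+j(\tau-u)/m$.

\begin{description}
\item[A1.] The norms $\|W\|$, $\|Z\|$ and $\|X\|_{L_2}$ are bounded. Each subject has a nonempty set of examination times in $[u,\tau]$, independent of $(T,G)$ given the covariates, with gaps bounded below by a positive constant. These times cut $(0,\infty)$ into cells, and $(L,R]$ is the cell containing $T$.

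\item[A2.] Each $\gamma_{0k}\in C^{r_\gamma}$, where $r_\gamma>0$ is at most the spline order (four for cubic splines). Each $\Lambda_{0k}\in C^{r_\Lambda}$ with $r_\Lambda>1$, $\Lambda_{0k}(u)>0$, and $\Lambda_{0k}'>0$ on $[u,\tau]$.

\item[A3.] The true value is interior: $\|\wp_0\|<M$, $\omega_{0k}>0$ and $\|\gamma_{0k}\|_{L_2}<C_\gamma$. Moreover, for some $\varepsilon_0>0$ and all large $n$, the two size bounds in \eqref{eq:sieve} hold whenever $\max_l|\phi_{lk}-\gamma_{0k}(s_l)|\le\varepsilon_0$ and $\max_j|\psi_{kj}-\Lambda_{0k}(t_j)|\le\varepsilon_0$.

\item[A4.] There is $c>0$ such that $\KL(\theta)\ge c\,\bar d^{\,2}(\theta)$ for all $\theta\in\Theta$ with positive weights.

\item[A5.] For each coordinate $j$ of $\wp$ there is a smooth direction $v_j$ such that
\[
P\{\dot\ell_0[v_j]\,\dot\ell_0[h]\}=(h_\wp)_j\qquad\text{for every direction }h.
\]
We write $\tilde\ell$ for the vector with entries $\dot\ell_0[v_j]$.
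\end{description}

The inequality $r_\Lambda>1$ is already forced by $\nu<1/2<\nu r_\Lambda$. When $A_n'=m$, Condition A3 asks that each $\Lambda_{0k}$ have average less than one over $[u,\tau]$. Some such restriction is needed for that sieve, since all of its members have average less than one.

Condition A4 follows from the two usual requirements for sieve rates, taken up to relabeling: that $\KL\ge cd^2$ near $\theta_0$, and that $\KL$ be bounded away from zero elsewhere. Indeed, $\bar d$ is bounded and is at most $d$. Condition A5 is the usual requirement that the efficient information $I$ be nonsingular and the least favorable nuisance directions $h_i^*$ be smooth. In that case one takes $v_j=\sum_i(I^{-1})_{ji}(e_i,-h_i^*)$, where $e_i$ is the $i$th unit vector.

\section*{Appendix B. Proofs of the Theorems}

Below, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$, $\theta$ or $O$. For a parameter or a direction, let
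\[
x(\theta)=\big(\omega_k,\eta_k,\Lambda_k(L),\Lambda_k(R)\big)_{k\le K}\in\mathbb R^{4K},\qquad |\theta|_\infty=\sup_O\|x(\theta)\|,
\]
where entries at $L=0$ or $R=\infty$ are recorded as $0$. The map $x$ is linear. By \eqref{eq:p}, $p_\theta$ is one of two fixed smooth functions of $x(\theta)$, according as $R$ is finite or not. By A1 we may fix $\kappa\ge1$ with $|\eta_k|\le\kappa/2$ on $\Theta$. Conditions A1--A2 and the bound $ye^{-y}\le1$ give, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:basic}
p_0\ge c,\qquad |p_\theta-p_{\theta'}|\le C|\theta-\theta'|_\infty,\qquad P\|x(\theta-\theta_0)\|^2\le Cd^2(\theta,\theta_0).
\end{equation}
Whenever the weights sum to one, the sum of \eqref{eq:p} over the cells telescopes to one. This gives the first identity below, and differentiating it at $\theta_0$ gives the other two:
\begin{equation}\label{eq:ident}
P(p_\theta/p_0)=1,\qquad P\dot\ell_0[h]=0,\qquad P\ddot\ell_0[h,h']=-P\{\dot\ell_0[h]\dot\ell_0[h']\}.
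\end{equation}

\begin{lemma}[Approximation]\label{lem:approx}
Let $v$ be a smooth direction. For every small enough fixed $\varepsilon>0$, there are nonrandom $\theta_n^*\in\Theta_n$ with baselines bounded by $D$ such that $|\theta_n^*-\theta_0-\varepsilon v|_\infty=O(\delta_n)$.
\end{lemma}

\begin{proof}
We use two facts from approximation theory about a function $f\in C^r$.

First, if $r$ is at most the spline order, some spline is within $O(q_n^{-r})$ of $f$ uniformly, and every spline satisfies $\max_l|\phi_l|\le C\|\sum_l\phi_lb_l\|_\infty$ (de Boor, 2001, Chapters XI--XII). Since $\sum_lf(s_l)b_l\to f$ uniformly, the coefficients of the approximant are $f(s_l)+o(1)$, uniformly in $l$.

Second, let $\mathbb B_mf=\sum_jf(t_j)B_j$ and fix an integer $N\ge r/2$. Gonska and Zhou (1994) bound $\|(\mathrm{Id}-\mathbb B_m)^Nf\|_\infty$ by a constant times the sum of $m^{-N}\|f\|_\infty$ and the Ditzian--Totik modulus of $f$ of order $2N$ at $m^{-1/2}$. For $f\in C^r$ this is $O(m^{-r/2})$. Hence, with $F_m=\sum_{i=0}^{N-1}(\mathrm{Id}-\mathbb B_m)^if$,
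\[
\sum_jF_m(t_j)B_j=f-(\mathrm{Id}-\mathbb B_m)^Nf=f+O(m^{-r/2}).
\]
If $r>1$, then $F_m$ and $F_m'$ converge uniformly to $f$ and $f'$. This is because $\mathbb B_mf\to f$ in the norm $\|f\|_\infty+\|f'\|_\infty$, and $\mathbb B_m$ does not increase that norm.

Apply these facts to the functions in $\theta_0+\varepsilon v$, keeping its Euclidean components. For small $\varepsilon$ its baselines are positive, less than $D$, and have positive derivatives, so the same is eventually true of each $F_m$. Thus the order constraints hold, and A3 gives the remaining ones.
\end{proof}

\begin{lemma}[Union bound]\label{lem:union}
Let $f_\theta$, $\theta\in\Theta_n$, be functions of $O$, possibly depending on $n$, with $|f_\theta|\le C_0$ and $|f_\theta-f_{\theta'}|\le C_0|\theta-\theta'|_\infty$. For each fixed $\lambda>0$, with probability at least $1-1/n$,
\[
\Pn f_\theta\le Pf_\theta+\lambda Pf_\theta^2+C\delta_n^2\qquad\text{for all }\theta\in\Theta_n .
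\]
\end{lemma}

\begin{proof}
A point of $\Theta_n$ has $O(q_n+m)$ coefficients, each bounded by a power of $n$, and both bases are nonnegative and sum to one. Hence $\Theta_n$ contains a $1/n$-net $\mathcal N$ for $|\cdot|_\infty$ with $\log|\mathcal N|\le Cn\delta_n^2$. Let $t=\min\{\lambda,1/(2C_0)\}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Pe^{t(f_\theta-Pf_\theta)}\le e^{t\lambda Pf_\theta^2}$. Markov's inequality gives
\[
\mathbb P\{\Pn f_\theta>Pf_\theta+\lambda Pf_\theta^2+a\}\le e^{-nta}.
\]
Take $a=\log(n|\mathcal N|)/(nt)$ and sum over $\mathcal N$. Passing from $\mathcal N$ to $\Theta_n$ changes each side by $O(1/n)$.
\end{proof}

Let $J$ be the linear map that multiplies the $\Lambda$-components of a direction by $\kappa$ and leaves the other components unchanged.

\begin{lemma}[Score inequality]\label{lem:score}
There is a constant $C_1$ with the following property. Let $\theta,\theta^*\in\Theta$, where the baselines of $\theta^*$ are bounded by $D$, and put $w=J(\theta^*-\theta_0)$ and $h=\bar\theta-\theta_0$. Then, wherever $p_\theta>0$,
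\begin{equation}\label{eq:score}
\dot\ell_\theta[J(\theta^*-\theta)]\ \ge\ \dot\ell_0[w]+\ddot\ell_0[w,h]-\dot\ell_0[Jh]-C_1\|x(h)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $p_0\ge c$, the function $\log p$ has bounded derivatives up to third order within a fixed distance $c_0\in(0,1)$ of $x(\theta_0)$. Suppose first that $\|x(h)\|<c_0$. The cap is then inactive at $L$ and $R$, because $D-\Lambda_{0k}\ge1$. So $x(\theta)=x(\theta_0)+x(h)$, the left side of \eqref{eq:score} equals $\dot\ell_{\theta_0+h}[w-Jh]$, and \eqref{eq:score} follows from Taylor's formula.

Now suppose that $\|x(h)\|\ge c_0$. The first three terms on the right are bounded, so it suffices to show that the left side is at least $-C$ and to take $C_1$ large. Along the path $\theta(t)=\theta+tJ(\theta^*-\theta)$, $0\le t<1/(2\kappa)$, write the $k$th term of \eqref{eq:p} as
\[
\omega_k(t)\,e^{-y(t)}\{1-e^{-z(t)}\},\qquad y=\Lambda_k(L)e^{\eta_k},\quad z=\{\Lambda_k(R)-\Lambda_k(L)\}e^{\eta_k},
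\]
with $z=\infty$ if $R=\infty$. On this path the baseline is $(1-\kappa t)\Lambda_k+\kappa t\Lambda_k^*$, and $\eta_k$ moves by at most $\kappa t$. Therefore $\omega_k(t)\ge(1-t)\omega_k$ and
\begin{align*}
y(t)&\le(1-\kappa t)e^{\kappa t}y(0)+Ct\le y(0)+Ct,\\
z(t)&\ge(1-\kappa t)e^{-\kappa t}z(0)\ge(1-2\kappa t)z(0).
\end{align*}
As $1-e^{-z}$ is concave and vanishes at zero, summing over $k$ gives
\[
p_{\theta(t)}\ge(1-t)(1-2\kappa t)e^{-Ct}p_\theta .
\]
Equality holds at $t=0$, so the derivative of $\log p_{\theta(t)}$ there is at least $-(1+2\kappa+C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $g_\theta=p_\theta/p_0-1$, so that $-1\le g_\theta\le C$ and $Pg_\theta=0$. On this range, $\log(1+g)\le g-c_1g^2$ for some $c_1>0$. Put $f_\theta=g_\theta-c_1g_\theta^2$. Then $Pf_\theta=-c_1Pg_\theta^2$ and $Pf_\theta^2\le CPg_\theta^2$. Take $\theta_n^*$ from Lemma~\ref{lem:approx} with $v=0$. By the definition of $\hth$ and Lemma~\ref{lem:union} with a small $\lambda$, with probability tending to one,
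\[
\Pn\log(1+g_{\theta_n^*})\le\Pn\log(1+g_{\hth})\le\Pn f_{\hth}\le-\tfrac12c_1Pg_{\hth}^2+C\delta_n^2 .
\]
Since $|g_{\theta_n^*}|\le C\delta_n$, the left side is $\Pn g_{\theta_n^*}+O(\delta_n^2)$. By Chebyshev's inequality this is $O_p(\delta_nn^{-1/2}+\delta_n^2)=O_p(\delta_n^2)$. Hence
\begin{equation}\label{eq:chi}
Pg_{\hth}^2=O_p(\delta_n^2).
\end{equation}

To apply A4 we move $p_{\hth}$ slightly away from zero. Let $\theta^\circ$ be $\hth$ with its baselines capped at $e^{\kappa/2}\log n$. This changes \eqref{eq:p} by at most $2/n$ and does not change $\bar d$. Put $\theta'=(1-1/n)\theta^\circ+\theta_0/n$. Then
\[
|g_{\theta'}-g_{\hth}|+|\bar d(\theta')-\bar d(\hth)|\le C(\log n)/n\le C\delta_n .
\]
At $\theta'$ the weights are positive, and the quantities $y$ and $z$ of the preceding proof satisfy $y\le C\log n$ and $z\ge c/n$. So $1+g_{\theta'}\ge n^{-C}$. For such values, $g-\log(1+g)\le Cg^2\log n$, as one sees by treating $g\ge-1/2$ and $g<-1/2$ separately. By A4 and \eqref{eq:chi},
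\[
c\,\bar d^{\,2}(\theta')\le\KL(\theta')=P\{g_{\theta'}-\log(1+g_{\theta'})\}\le C(\log n)Pg_{\theta'}^2=O_p(\delta_n^2\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a coordinate $j$ and a sign $\sigma=\pm1$. Apply Lemma~\ref{lem:approx} with $v=\sigma J^{-1}v_j$. Then $w=J(\theta_n^*-\theta_0)$ is nonrandom and $|w-\sigma\varepsilon v_j|_\infty=O(\delta_n)$.

The sieve is the product of a convex set of baselines and a convex set of the other parameters. It therefore contains $\hth+tJ(\theta_n^*-\hth)$ for $0\le t\le1/\kappa$. The maximized likelihood is positive, and the log likelihood cannot increase along this path. By Lemma~\ref{lem:score},
\begin{equation}\label{eq:vi}
0\ \ge\ \Pn\dot\ell_{\hth}[J(\theta_n^*-\hth)]\ \ge\ \Pn\dot\ell_0[w]-\Pn f_{\hth},
\end{equation}
where now
\[
f_\theta=-\ddot\ell_0[w,h]+\dot\ell_0[Jh]+C_1\|x(h)\|^2,\qquad h=\bar\theta-\theta_0 .
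\]
These functions are bounded and Lipschitz in $\theta$, and $|f_\theta|\le C\|x(h)\|$. By \eqref{eq:basic}, \eqref{eq:ident} and A5, uniformly on $\Theta_n$,
\[
Pf_\theta^2\le Cd^2(\bar\theta,\theta_0),\qquad
Pf_\theta=\sigma\varepsilon(\wp-\wp_0)_j+O\{\delta_n^2+d^2(\bar\theta,\theta_0)\}.
\]
Lemma~\ref{lem:union} with $\lambda=1$ and Theorem~\ref{thm:rate} now give
\[
\Pn f_{\hth}\le\sigma\varepsilon(\widehat\wp-\wp_0)_j+O_p(\delta_n^2\log n).
\]
Also, $\dot\ell_0[w-\sigma\varepsilon v_j]$ has mean zero and is $O(\delta_n)$, so $\Pn\dot\ell_0[w]=\sigma\varepsilon\Pn\dot\ell_0[v_j]+O_p(\delta_nn^{-1/2})$. Substituting both into \eqref{eq:vi} yields
\[
\sigma\left\{\Pn\dot\ell_0[v_j]-(\widehat\wp-\wp_0)_j\right\}\le O_p(\delta_n^2\log n).
\]
The two signs together prove \eqref{eq:lin}.

Under the restrictions on $\rho$ and $\nu$ we have $\delta_n^2\log n=o(n^{-1/2})$, and the central limit theorem gives the normal limit. If $a^\top\tilde\ell=0$ almost surely, then A5 gives $a^\top h_\wp=0$ for every $h$, so $a=0$. Thus $\Sigma$ is positive definite.
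\end{proof}

\section*{Appendix C. Proof of Proposition~\ref{prop}}

We follow the classical route for finite mixtures, from linear independence to identifiability and then to a lower bound by compactness (Yakowitz and Spragins, 1968; Ho and Nguyen, 2016). Put $Y=(W,Z)$ and $a_k=(\beta,\alpha_k)$. For $\xi=(\omega,\wp,\mu)$ with $\mu\in[0,\infty]^K$, let
\[
S_\xi(y)=\sum_k\omega_k\exp(-\mu_ke^{a_k^\top y}).
\]
The conditional survival probability at an examination time $U$ is $S_\xi(Y)$ with $\mu_k=\Lambda_k(U)\exp(\int X\gamma_k)$. The corresponding true value $\xi_0$ has $\mu_0$ in a fixed compact subset of $(0,\infty)^K$.

\medskip\noindent\textbf{Step 1.} Suppose that a finite sum $\sum_lQ_l(y)\exp(-\mu_le^{a_l^\top y})$ is constant on the support of $Y$. Here the pairs $(a_l,\mu_l)$ are distinct, $a_l\ne0$, $0<\mu_l<\infty$, and $Q_l$ is a constant plus an affine function times $e^{a_l^\top y}$. We claim that every $Q_l$ vanishes identically.

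If not, discard those that do. By analyticity the sum is constant for all complex $y$. Choose a generic real vector $y_*$ such that all $Q_l(y_*)\ne0$, the pairs $(\chi_l,\mu_l)$ with $\chi_l=a_l^\top y_*$ are distinct, and $\max_l\chi_l>0$. Let $(\chi_1,\mu_1)$ be the lexicographically largest pair. Take $y=(t+\mathrm i\pi/\chi_1)y_*$ and let $t\to\infty$. The first term has modulus at least $c\exp(\mu_1e^{\chi_1t})$, while the $l$th has modulus at most $e^{Ct}\exp(\mu_le^{\chi_lt})$. The first term dominates and the sum is unbounded, a contradiction.

\medskip\noindent\textbf{Step 2.} Terms of $S_\xi$ with $a_k=0$ or $\mu_k\in\{0,\infty\}$ are constant. So Step 1 with constant $Q_l$ shows that $S_\xi(Y)=S_{\xi_0}(Y)$ almost surely only if $\xi$ is a relabeling of $\xi_0$. The derivative of $\xi\mapsto S_\xi(Y)\in L_2$ at $\xi_0$ has the form in Step 1, with
\[
Q_k(y)=\dot\omega_k-\omega_{0k}(\dot\mu_k+\mu_{0k}\dot a_k^\top y)e^{a_{0k}^\top y},
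\]
where dots denote increments. As $a_{0k}\ne0$, this derivative is injective.

Label $\theta$ so that $\|\wp-\wp_0\|$ is minimal. This is a closed condition that does not involve $\mu$, and the only relabeling of $\xi_0$ satisfying it is $\xi_0$ itself. Taylor's formula near $\xi=\xi_0$ and compactness elsewhere give, uniformly in $\mu_0$,
\begin{equation}\label{eq:fd}
\mathbb E_Y(S_\xi-S_{\xi_0})^2\ge c\Big[\|\omega-\omega_0\|^2+\|\wp-\wp_0\|^2+\sum_k\min\{1,\log^2(\mu_k/\mu_{0k})\}\Big].
\end{equation}

\medskip\noindent\textbf{Step 3.} Put $V_k=\int X(\gamma_k-\gamma_{0k})$, which has mean zero and satisfies $|V_k|\le\kappa$. Let $H_k$ be $\log\{\Lambda_k(U)/\Lambda_{0k}(U)\}$ clipped to $[-\kappa-1,\kappa+1]$. The $k$th minimum in \eqref{eq:fd} is at least $c(H_k+V_k)^2$, and
\[
\mathbb E_X(H_k+V_k)^2=H_k^2+\|\gamma_k-\gamma_{0k}\|_{\mathcal H}^2,\qquad
|H_k|\ge c\,|\min\{\Lambda_k(U),D\}-\Lambda_{0k}(U)| .
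\]
The number of examinations is bounded by A1. Pinsker's inequality, applied given the covariates and the examination times, therefore gives
\[
\KL(\theta)\ge c\,\mathbb E\sum_U\{S_\xi(Y)-S_{\xi_0}(Y)\}^2,
\]
where the sum runs over the subject's examination times. These include every endpoint that enters $\|\cdot\|_\Lambda$. By independence we may integrate first over $Y$ and then over $X$, which yields $\KL(\theta)\ge cd^2(\bar\theta,\theta_0)$. This proves A4.

\medskip\noindent\textbf{Step 4.} Under the additional assumptions, the scores $\dot\ell_0[h]$ form a finite-dimensional space. In any direction $h$, the functions can be replaced by polynomials without changing $x(h)$: interpolate $h_\Lambda$ on the finite set, and match the projection of $h_\gamma$ on the space containing $X$. For such $h$ and small $t$, $\theta_0+th\in\Theta$, and letting $t\to0$ in A4 gives $P\dot\ell_0[h]^2\ge c\|h_\wp\|^2$. Thus $(h_\wp)_j$ is a well-defined linear functional of the score. Its Riesz representer is the score of a polynomial direction $v_j$, which proves A5.\hfill$\square$

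\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{J. Amer. Statist. Assoc.} 101, 1228--1240.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}, revised edition. Springer.
\item Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Ann. Statist.} 39, 3032--3061.
\item Gonska, H. H. and Zhou, X.-L. (1994). Approximation theorems for the iterated Boolean sums of Bernstein operators. \emph{J. Comput. Appl. Math.} 53, 21--31.
\item Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electron. J. Statist.} 10, 271--307.
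\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\item Lee, A., Stoltenberg, E. A. and Mykland, P. A. (2025). Semiparametrics via parametrics and contiguity. arXiv:2501.09483.
\item Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Trans. Inform. Theory} 42, 2118--2132.
\item Lou, Y., Du, M., Wu, Y. and Sun, J. (2026). Estimation of heterogeneous and functional Cox model. arXiv:2611.19170.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. \emph{Probab. Theory Related Fields} 138, 411--449.
\item Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25, 2555--2591.
\item Shen, X. and Wong, W. H. (1994). Convergence rate of sieve estimates. \emph{Ann. Statist.} 22, 580--615.
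\item S\"ohl, J. (2015). Uniform central limit theorems for the Grenander estimator. \emph{Electron. J. Statist.} 9, 1404--1423.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.
\item Zhang, Y., Hua, L. and Huang, J. (2010). A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. \emph{Scand. J. Statist.} 37, 338--354.
\item Zhou, Q., Hu, T. and Sun, J. (2017). A sieve semiparametric maximum likelihood approach for regression analysis of bivariate interval-censored failure time data. \emph{J. Amer. Statist. Assoc.} 112, 664--672.
\end{list}}

\end{document}
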